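# LEARNING UNDERSPECIFIED MODELS BY BISECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Libgober (2025) argue that a monopolist who stores only a linear demand curve can learn the optimal price and quantity. The guarantee is uniform over valuation distributions on a known bounded interval with an increasing hazard rate and an $\eta$-Lipschitz density. We give an elementary proof of their main theorem, with its rate corrected. We construct a different algorithm of the same complexity, whose analysis needs one calculus lemma and Hoeffding's inequality. It reaches accuracy $\mu$ with confidence $1-\lambda$ in $O(\mu^{-4}\log(2/\lambda))$ periods, and it is $\epsilon$ dominant for a patient seller. The rate printed in the original theorem is false. In a posted price market whose highest valuation exceeds twice the lowest, no algorithm improves on the order of our bound.

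**Keywords.** Learning, Underspecification, Linear forecast, Bisection, Increasing hazard rate, Uniform learnability

## 1. Introduction

This paper gives a short proof that a seller with two numbers in memory can learn the monopoly outcome when the hazard rate of valuations is increasing and their density is uniformly Lipschitz on a known bounded interval. The result is Theorem 2.8 of Cho and Libgober (2025), henceforth CL.[^1]

CL update a linear demand curve by a variant of least squares. Their price moves in every period, so their data are neither independent nor stationary. To control these data, they approximate the recursion by a differential equation, bound the approximation error, and appeal to large deviation theory for stochastic approximation.

The theorem asserts only that a suitable algorithm exists, so we may choose one that is easier to study. Ours holds its price forecast fixed for a round of periods and tests whether marginal revenue there is clearly positive. It then discards a quarter of the candidate prices. Within a round the data are i.i.d., and the only probabilistic tool needed is Hoeffding's inequality. We use no result from CL, and we make no claim about the convergence of their particular recursion.

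One part of the theorem cannot be proved as printed. Its equation (2.13) bounds the learning time by

$$
O\left(\mu^{-\omega}\left(\log\tfrac1\mu\right)^{\frac1{\omega(1-\omega)}}\log\tfrac1\lambda\right),\qquad \omega\in(0,1). \tag{1.1}
$$

We show that order $\mu^{-4}\log(1/\lambda)$ is necessary in the posted price market whenever the highest valuation exceeds twice the lowest. Thus (1.1) fails for every $\omega$. Equation (A.46) of CL suggests that the first factor was meant to be $\mu^{-1/\omega}$. That version is false for $\omega>1/4$ and follows from our theorem for $\omega\le1/4$. We therefore prove it for every $\omega$ for which it is true.

The ingredients have a long history. Learning a slope from perturbed actions goes back to Kiefer and Wolfowitz (1952), and our statistic is a one-point gradient estimate of the kind used by Flaxman, Kalai, and McMahan (2005). Discarding a quarter of an interval after a noisy test comes from Agarwal, Foster, Hsu, Kakade, and Rakhlin (2011). Zhu, Chatterjee, Duchi, and Lafferty (2016) bisect on the estimated sign of a derivative. In pricing, Lei, Jasin, and Sinha (2014) use bisection, and Besbes and Zeevi (2015) show that a misspecified linear model can find the optimal price.

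The closest results concern pricing queries. Paes Leme, Sivan, Teng, and Worah (2023) find a price within $\epsilon$ of the optimal revenue using $\tilde O(\epsilon^{-2})$ queries for regular distributions. They also prove a nearly matching lower bound under an increasing hazard rate. Jin, Tang, Wang, and Zhang (2026) remove the extra logarithms, and we spread failure probabilities geometrically across rounds as they do. With $\epsilon$ of order $\mu^2$, these rates correspond to ours, so we claim no novelty for the exponent. Those papers measure lost revenue and do not restrict memory. Our contribution is a search with a single one-sided test, which locates both price and quantity within CL's limit of two stored numbers.

Section 2 describes the model and states the results. Section 3 builds the algorithm, Section 4 explains the idea, and Section 5 comments on scope. Appendix A proves the theorem. Appendix B proves the lower bound, which is not used in Appendix A.

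[^1]: All numbering refers to the manuscript of CL dated April 19, 2025.

## 2. Description

**2.1. Demand.** In each period $t=1,2,\ldots$, the seller meets $N$ new buyers. Their valuations are independent draws from a distribution $F$ on $[\underline v,\overline v]$, where $0\le\underline v<\overline v$, $F(\underline v)=0$ and $F(\overline v)=1$. The seller knows only that $F\in\mathcal F^\eta$. This means that the density $f$ is $\eta$-Lipschitz on $[\underline v,\overline v]$ and that the hazard rate $H=f/(1-F)$ is nondecreasing on $(\underline v,\overline v)$.

Write $Q=1-F$ for expected demand and $R(p)=pQ(p)$ for expected revenue. Let $b^*=b^*(F)$ maximize $R$. After charging $p_t$, the seller observes the fraction $q_t\in[0,1]$ of buyers who purchase. Given the past and $p_t$, its mean is $Q(p_t)$.

We choose units so that $\overline v=1$. This rescales $\eta$, price errors and payoffs by constants, and so affects only the constants in our results. The density has average value $1/(1-\underline v)$ and varies by at most $\eta$. Hence $f\le M:=\eta+1/(1-\underline v)$, and $M\ge1$. Since $R'=Q-pf$, both $Q$ and $R$ are $M$-Lipschitz on $[\underline v,1]$.

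The next lemma contains everything we need about the hazard rate. Its first inequality is well known (e.g., Hartline, Mirrokni, and Sundararajan (2008)).

**Lemma 2.1.** *For every $F\in\mathcal F^\eta$, we have $Q(b^*)\ge1/e$, and*

$$
R'(p)\ge\frac{b^*-p}{e}\quad\text{if }\underline v<p<b^*,\qquad\qquad R'(p)<0\quad\text{if }b^*<p<1.
$$

*Proof.* The maximum revenue is positive, so $0<b^*<1$, and clearly $b^*\ge\underline v$. We have $R'(p)=Q(p)(1-pH(p))$. Optimality gives $b^*H(b^*)\ge1$, with equality if $b^*>\underline v$. For $p>b^*$ it follows that $pH(p)>1$, so $R'(p)<0$.

If $b^*=\underline v$, then $Q(b^*)=1$ and we are done. Otherwise $H\le1/b^*$ on $(\underline v,b^*]$. For $p$ in that interval,

$$
Q(p)=\exp\left(-\int_{\underline v}^pH\right)\ge\frac1e
\qquad\text{and}\qquad
1-pH(p)\ge\frac{b^*-p}{b^*}\ge b^*-p.\qquad\square
$$

**2.2. Algorithms.** An algorithm $\mathcal A$ maps the history $\mathcal O_t$ before period $t$ to a forecast of demand. It is *recursive* if a fixed function computes the next forecast and internal state from the current forecast, the current data $D_t$, and the current internal state $\Omega_t$. Its complexity $\operatorname{comp}(\mathcal A)$ is the largest total number of real coordinates in these three inputs.

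CL write $S^{\ell,\eta}$ for the distributions in $\mathcal F^\eta$ that are polynomials of degree at most $\ell$. Following their Section 3, we take $S^{1,\eta}$ to consist of the linear demand curves $\beta_0+\beta_1p$ with $\beta_0>0>\beta_1$.[^2] Such a curve can be written uniquely as

$$
p\longmapsto y\left(2-\frac pb\right),\qquad b,y>0. \tag{2.1}
$$

For any forecast, $\varphi=(\varphi_p,\varphi_q)$ denotes its revenue-maximizing price and the demand it predicts at that price. For (2.1), $\varphi=(b,y)$. Storing a linear forecast is therefore the same as storing $(b,y)$.

[^2]: Read literally, $S^{1,\eta}$ contains only the uniform distribution on $[\underline v,\overline v]$, and nothing could be learned.

**2.3. Behavior Rule.** The seller charges $p_t=\varphi_p(\mathcal A(\mathcal O_t))+u_t$. As in CL's construction, the experiments $u_t$ are i.i.d. uniform on $[-h,h]$, and $h$ is chosen together with the algorithm.

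**2.4. Algorithm Game.** The seller's payoff is

$$
\mathcal V(\mathcal A,F)=(1-\delta)\,\mathbb E\sum_{t\ge1}\delta^{t-1}p_tq_t.
$$

An algorithm is *$\epsilon$ dominant* if, under every prior on $\mathcal F^\eta$, its expected payoff is within $\epsilon$ of that of the best algorithm. It is *simplest* if it has the least complexity among $\epsilon$ dominant algorithms.

**Theorem 2.2.** *There is a constant $C$, depending only on $\underline v$, $\overline v$ and $\eta$, such that the following hold for every $N$.*

1. *For all $\mu,\lambda\in(0,1)$, there are a recursive algorithm $\mathcal A_d$ with forecasts in $S^{1,\eta}$ and a date $T\le C\mu^{-4}\log(2/\lambda)$ such that*
$$
\mathbb P\Big(\exists t\ge T:\ \big|\varphi(\mathcal A_d(\mathcal O_t))-(b^*,Q(b^*))\big|>4\mu\Big)\le\lambda\qquad\forall F\in\mathcal F^\eta. \tag{2.2}
$$
*The algorithm uses the data $D_t=(p_t,q_t)$ and no internal state, so $\operatorname{comp}(\mathcal A_d)=4$.*

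2. *For every $\epsilon>0$, one can choose $\mu$, $\lambda$ and $\underline\delta<1$ so that, for all $\delta\in(\underline\delta,1)$, the algorithm $\mathcal A_d$ is $\epsilon$ dominant and*
$$
\sup_{F\in\mathcal F^\eta}\big|R(b^*)-\mathcal V(\mathcal A_d,F)\big|\le\epsilon.
$$

3. *If a simplest algorithm has forecasts in $S^{\ell,\eta}$, then $\ell\ge1$. Moreover, suppose that point masses are admitted as forecasts of order zero, as in Appendix A.6 of CL. If some $F\in\mathcal F^\eta$ has $F(b^*)>0$, then no algorithm restricted to such forecasts satisfies (2.2) for small $\mu$.*

*Proof.* See Appendix A. $\square$

The next result explains why the rate in part (1) replaces (1.1).

**Proposition 2.3.** *Suppose that $\overline v>2\underline v$ and that the seller observes only prices and quantities. There are $c,\mu_0>0$, depending only on $\underline v$, $\overline v$ and $\eta$, with the following property. If $\mu<\mu_0$ and $\lambda<1/4$, then any algorithm satisfying (2.2), whatever its complexity and its experiments, has*

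$$
T\ge\frac cN\,\mu^{-4}\log\frac1{4\lambda}.
$$

*Proof.* See Appendix B. $\square$

## 3. Construction

Set $r_k=(3/4)^k(1-\underline v)/2$, and let $K$ be the least $k\ge0$ with $r_k\le\mu/M$. For $0\le k\le K$, define

$$
h=\frac{r_K}4,\qquad \theta_k=\frac{hr_k}{48e},\qquad n_k=\left\lceil\frac{\log(2^{K-k+2}/\lambda)}{2\theta_k^2}\right\rceil,\qquad T=1+\sum_{j=0}^Kn_j. \tag{3.1}
$$

None of these numbers depends on $F$.

The algorithm runs rounds $k=0,\ldots,K$, starting from $b_0=(1+\underline v)/2$. Round $k$ lasts $n_k$ periods, during which the price forecast is $b_k$. The algorithm computes the average $\bar X_k$, over the round, of

$$
X_t=\begin{cases}(p_t-b_k)\,p_tq_t/(2h)&\text{if }k<K,\\ q_t-\tfrac12&\text{if }k=K.\end{cases}
$$

At the end of a round $k<K$, it sets

$$
b_{k+1}=\begin{cases}b_k+r_k/4&\text{if }\bar X_k\ge\theta_k,\\ b_k-r_k/4&\text{otherwise.}\end{cases} \tag{3.2}
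$$

After round $K$ it stops. From date $T$ onward, its forecast is

$$
(b,y)=\Big(b_K,\ \max\{\tfrac12+\bar X_K,\ 1/e\}\Big). \tag{3.3}
$$

Let $I_k=[b_k-r_k,b_k+r_k]$, so that $I_0=[\underline v,1]$. An upward move in (3.2) deletes the left quarter of $I_k$, and a downward move deletes the right quarter. Since $h\le r_k/4$, every price charged lies in $(\underline v,1)$. In particular, $|X_t|\le1/2$.

We now check that two numbers suffice. At the start of a period $t<T$ in round $k$, the procedure needs $b_k$, the date $t$, and the sum $S$ of the values of $X$ seen so far in the round. Fewer than $n_k$ values have been seen, so $w=\frac12+S/n_k$ lies in $(0,1)$. Let the forecast be the line (2.1) with[^3]

$$
b=b_k,\qquad y=\frac{t-1+w}{3T}\in\left(0,\tfrac13\right). \tag{3.4}
$$

The integer and fractional parts of $3Ty$ reveal $t$ and $w$, and hence $k$ and $S$. The final forecast (3.3) has $y\ge1/e>1/3$, which signals that the search is over. Thus one fixed function of $(b,y,p_t,q_t)$ gives the next forecast. This defines $\mathcal A_d$, and $\operatorname{comp}(\mathcal A_d)=4$.

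[^3]: CL let their update depend on the date through the gain $a_t$, without counting the date as a state. Under that convention one can simply take $y=w$ before date $T$. Formula (3.4) serves only to remove this dependence. In either case, $y$ is working memory until date $T$.

## 4. Heuristics

This section is informal and is not used in the proofs.

**4.1. A One-Sided Test.** The mean of $X_t$ is roughly $hR'(b_k)/6$. Above the optimal price, demand may be so thin that revenue is almost flat, and the sign of $R'$ may be very hard to detect. The algorithm does not try to detect it. It raises the price only on clear evidence of a positive slope, which Lemma 2.1 guarantees well below the optimum. If $b^*$ lies in the middle half of $I_k$, either move is safe.

**4.2. Data Complexity.** Round $k$ must detect a signal of order $hr_k$, which takes about $(hr_k)^{-2}$ periods. These lengths grow geometrically, so the last rounds determine the total. There both $h$ and $r_k$ are of order $\mu$, which gives $\mu^{-4}$.

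## 5. Concluding Remarks

The proof of the theorem uses the Lipschitz constant only through the bound $f\le M$. Parts (1) and (2) therefore hold for distributions with an increasing hazard rate and a continuous density that has a known upper bound.

Part (3), like its counterpart in CL, concerns the order of the forecast. The discussion in CL suggests two stronger claims, and neither holds in general.

First, point masses can be $\epsilon$ dominant, because payoffs do not depend on the quantity forecast. To see this, forecast a point mass at $b_k$ and keep $y$ as an internal state. The prices are the same as under $\mathcal A_d$. This is why the second half of part (3) is stated in terms of accuracy.

Second, complexity 4 is not minimal if the experimental noise may vanish, as CL's behavior rule (2.11) allows. Round each $n_k$ up to an even number, and let the price forecast itself alternate between $b_k+h$ and $b_k-h$. The forecast then determines $p_t$ and $b_k$, so the data $D_t=q_t$ suffice and the complexity is 3. Appendix A still applies, with $m_k$ taken to be the mean of $\bar X_k$ given the past. Hoeffding's inequality needs only independence, and the average of $(p_t-b_k)^2$ rises from $h^2/3$ to $h^2$.

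## Appendix A. Proof of Theorem 2.2

Fix $F\in\mathcal F^\eta$. Section 3 has already verified the form and complexity of $\mathcal A_d$.

**A.1. Confidence.** Hoeffding (1963) shows that the average of $n$ independent random variables with values in $[-\frac12,\frac12]$ deviates from its mean by $\theta$ or more with probability at most $2e^{-2n\theta^2}$.

Given the history before round $k$, the variables $X_t$ in that round are i.i.d. Call their conditional mean $m_k$. By (3.1),

$$
\mathbb P\big(|\bar X_k-m_k|\ge\theta_k\big)\le\lambda\,2^{-(K-k+1)}.
$$

Summing over $k$, we find that the event

$$
G=\big\{|\bar X_k-m_k|<\theta_k\text{ for all }k\le K\big\}
$$

has probability at least $1-\lambda$.

**A.2. Accuracy.** We claim that on $G$, we have $b^*\in I_k$ for every $k\le K$. This holds for $k=0$. Suppose that it holds for some $k<K$. Since the experiment $u$ has mean zero,

$$
m_k=\frac1{2h}\,\mathbb E\Big[u\,\big(R(b_k+u)-R(b_k)\big)\Big],
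$$

where the expectation is over $u$ alone. Recall that $|u|\le r_k/4$ and $\mathbb Eu^2=h^2/3$. There are three cases.

- If $b^*<b_k-r_k/2$, then $R$ is decreasing on $[b_k-h,b_k+h]$ by Lemma 2.1. So $m_k\le0$ and $\bar X_k<\theta_k$. The algorithm moves down and keeps the left quarter of $I_k$.
- If $b^*>b_k+r_k/2$, then $R'\ge r_k/(4e)$ on $[b_k-h,b_k+h]$ by Lemma 2.1. So $m_k\ge\frac1{2h}\cdot\frac{h^2}3\cdot\frac{r_k}{4e}=2\theta_k$ and $\bar X_k>\theta_k$. The algorithm moves up and keeps the right quarter of $I_k$.
- Otherwise $b^*$ lies in the middle half of $I_k$, which both moves keep.

This proves the claim. On $G$, therefore, $|b_K-b^*|\le r_K\le\mu$, and every price from round $K$ onward satisfies

$$
|p_t-b^*|\le r_K+h\le2\mu/M. \tag{A.1}
$$

Now $\frac12+m_K$ is an average of $Q$ over such prices, so it is within $2\mu$ of $Q(b^*)$. Since $\theta_K\le\mu$, the estimate $\frac12+\bar X_K$ is within $3\mu$ of $Q(b^*)$. Taking the maximum with $1/e$ cannot increase this error, because $Q(b^*)\ge1/e$.

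The price and quantity errors in (3.3) thus sum to at most $4\mu$. The forecast never changes after date $T$, so (2.2) follows.

**A.3. Number of Periods.** By the choice of $K$, we have $r_K\ge\mu\min\{r_0,3/(4M)\}$. Hence $\theta_K=r_K^2/(192e)$ is at least a constant times $\mu^2$. The quantity inside the ceiling in (3.1) exceeds one, so rounding at most doubles it. Using $\theta_{K-j}=(4/3)^j\theta_K$, we obtain

$$
T\le1+\frac1{\theta_K^2}\sum_{j\ge0}\left(\frac9{16}\right)^j\log\frac{2^{j+2}}\lambda\le C\mu^{-4}\log\frac2\lambda.
$$

This proves part (1).

**A.4. Dominance.** Under $\mathcal A_d$, the loss $R(b^*)-R(p_t)$ always lies in $[0,1]$. On $G$, it is at most $2\mu$ for $t\ge T$, by (A.1). Since $\mathbb E\,p_tq_t=\mathbb E\,R(p_t)$,

$$
0\le R(b^*)-\mathcal V(\mathcal A_d,F)\le(1-\delta^T)+\lambda+2\mu.
$$

We may assume $\epsilon<1$. Take $\mu=\lambda=\epsilon/4$ and $\underline\delta=(1-\epsilon/4)^{1/T}$. For $\delta>\underline\delta$, the right side is at most $\epsilon$, for every $F$.

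No algorithm earns more than $R(b^*)$ against $F$, because current valuations are independent of the current price. Integrating over any prior shows that $\mathcal A_d$ is $\epsilon$ dominant. This proves part (2).

**A.5. Last Part.** A constant function cannot rise from $0$ to $1$. So $S^{0,\eta}$ is empty, and $\ell\ge1$.

If point masses are admitted, each of them predicts $\varphi_q=1$. Against $F$, its quantity error is $1-Q(b^*)=F(b^*)$ at every date. So (2.2) fails whenever $4\mu<F(b^*)$. This proves part (3). $\square$

## Appendix B. Proof of Proposition 2.3

We use the standard two-point method (Tsybakov (2009), Chapter 2), which Paes Leme, Sivan, Teng, and Worah (2023) apply to revenue loss. Here $\overline v=1$ and $\underline v<1/2$.

**B.1. Two Distributions.** Let $Q_0(p)=(1-p)/(1-\underline v)$ be uniform demand, whose optimal price is $1/2$. Fix a smooth function $g$ supported in $[-1,1]$ such that

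$$
g(0)=0,\qquad \gamma:=g'(0)>0,\qquad |g|,|g'|,|g''|\le\min\{\eta,\tfrac14\}.
$$

Put $s=90\mu/\gamma$, and choose $\mu_0$ so that $s\le(\frac12-\underline v)/2$ for $\mu<\mu_0$. Define

$$
Q_1(p)=Q_0(p)+s^2g\left(\frac{p-1/2}s\right).
$$

The density $f_1=-Q_1'$ lies in $[\frac34,\frac94]$, and $|f_1'|\le\min\{\eta,\frac14\}$. Its hazard rate has derivative $(f_1^2+f_1'Q_1)/Q_1^2>0$. So both distributions belong to $\mathcal F^\eta$.

The revenue $R_1(p)=pQ_1(p)$ satisfies $R_1'(\frac12)=s\gamma/2=45\mu$ and $|R_1''|=|2f_1+pf_1'|\le5$. Thus $R_1'>0$ on $[\frac12,\frac12+9\mu)$. By Lemma 2.1, the optimal price under $Q_1$ is at least $\frac12+9\mu$.

**B.2. Information.** The two demand curves agree outside $[\frac12-s,\frac12+s]$. On that interval, $Q_0\ge\frac14$ and $1-Q_0\ge(\frac12-\underline v)/2$. At any price in it, the Kullback–Leibler divergence between the two laws of one purchase decision is therefore at most

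$$
\frac{(Q_1-Q_0)^2}{Q_0(1-Q_0)}\le C_1\mu^4,
$$

where $C_1$ depends only on $\underline v$ and $\eta$. At every other price it is zero.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the history and the forecast at date $T$. The seller uses the same rule under both. The chain rule for divergence then gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le C_1NT\mu^4$.

Let $E$ be the event that the price forecast at date $T$ is within $4\mu$ of $1/2$. By (2.2), $\mathbb P_0(E^c)\le\lambda$ and $\mathbb P_1(E)\le\lambda$. The Bretagnolle–Huber inequality (Tsybakov (2009), Lemma 2.6) states that every event $E$ satisfies

$$
\mathbb P_0(E^c)+\mathbb P_1(E)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\big).
$$

Hence $C_1NT\mu^4\ge\log(1/(4\lambda))$. $\square$

## References

Agarwal, A., D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin (2011): "Stochastic Convex Optimization with Bandit Feedback," arXiv:1107.1744.

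Besbes, O., and A. Zeevi (2015): "On the (Surprising) Sufficiency of Linear Models for Dynamic Pricing with Demand Learning," *Management Science*, 61(4), 723–739.

Cho, I.-K., and J. Libgober (2025): "Learning Underspecified Models," *Journal of Economic Theory*, doi:10.1016/j.jet.2025.106015. Earlier version: arXiv:2207.10140.

Flaxman, A. D., A. T. Kalai, and H. B. McMahan (2005): "Online Convex Optimization in the Bandit Setting: Gradient Descent without a Gradient," in *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Hartline, J., V. Mirrokni, and M. Sundararajan (2008): "Optimal Marketing Strategies over Social Networks," in *Proceedings of the International Conference on World Wide Web*.

Hoeffding, W. (1963): "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58(301), 13–30.

Jin, Y., W. Tang, Y. Wang, and M. Zhang (2026): "Query-Sample Tradeoffs for Revenue Maximization," arXiv:2611.31982.

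Kiefer, J., and J. Wolfowitz (1952): "Stochastic Estimation of the Maximum of a Regression Function," *Annals of Mathematical Statistics*, 23(3), 462–466.

Lei, Y., S. Jasin, and A. Sinha (2014): "Near-Optimal Bisection Search for Nonparametric Dynamic Pricing with Inventory Constraint," Ross School of Business Working Paper 1252.

Paes Leme, R., B. Sivan, Y. Teng, and P. Worah (2023): "Pricing Query Complexity of Revenue Maximization," in *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*; arXiv:2111.03158.

Tsybakov, A. B. (2009): *Introduction to Nonparametric Estimation*. Springer.

Zhu, Y., S. Chatterjee, J. Duchi, and J. Lafferty (2016): "Local Minimax Complexity of Stochastic Convex Optimization," arXiv:1605.07596.
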